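\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket,algorithm,algorithmic,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{result*}{Result}
\newtheorem{definition}{Definition}

\title{Quantum Expectation-Maximization for Gaussian mixture models\\ by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kerenidis, Luongo and Prakash on the quantum running time of one iteration of Expectation-Maximization for Gaussian mixtures. One telescoping lemma estimates the quadratic forms, the log-determinants, the mixing weights and the likelihood, and a uniform sample of the data gives the centroids and covariances. The proof uses no quantum matrix multiplication or inversion, no postselection and no tomography theorem. It works in the original input model, and the resulting bound does not depend on the condition number of the dataset.
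\end{abstract}

\section{Introduction}

Expectation-Maximization (EM) \cite{DLR} is the standard method for fitting a mixture of $k$ Gaussians to $n$ points in $\R^d$. A classical iteration visits every point and takes time $O(knd^2)$. Kerenidis, Luongo and Prakash \cite{KLP} showed that, with quantum access to the data, an approximate iteration takes time polylogarithmic in $n$. Their algorithm writes the responsibilities into amplitudes, multiplies the resulting states by the data matrix, and recovers the new model by norm estimation and tomography. It also calls a quantum linear system solver and a randomized classical algorithm for log-determinants. The analysis follows the errors through each of these stages.

We prove their theorem in the following sharper form.

\begin{result*}[see Theorem \ref{th:main}]
In the setting of \cite{KLP}, one iteration of EM with error $\delta_\theta$ on the mixing weights, $\delta_\mu$ on the centroids, $\delta_\mu\sqrt\eta$ on the covariances and $\epsilon_\tau$ on the likelihood takes quantum time
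\begin{equation}\label{eq:main}
\Ot\left(\eta\,\kappa(\Sigma)\mu(\Sigma)\left(\frac{k^4d^2\eta^{1.5}}{\delta_\mu^3}+\frac{k^{2.5}d}{\delta_\theta}+\frac{kd}{\epsilon_\tau}\right)\right).
\end{equation}
Here $\eta$ is the largest squared norm of a data point, and $\kappa(\Sigma)$ and $\mu(\Sigma)$ are the conditioning and normalization parameters of the covariances. This is within the bound $O(T_\theta+T_\mu+T_\Sigma+T_\ell)$ of \cite{KLP}.
\end{result*}

The idea is that everything an iteration computes is an average. The quantities $x^T\Sigma^{-1}x$ and $\frac1d\log\det\Sigma$ are weighted averages over the spectrum of $\Sigma$. The mixing weights and the likelihood are averages, over the data, of Lipschitz functions of those two. We show once that averaging increases the cost of estimation only by logarithmic factors, and this settles all four. The centroids and covariances come from averages of bounded vectors, so a small sample determines them. Besides loading data, we need only phase estimation and amplitude estimation.

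Section \ref{sec:prelim} proves the averaging lemma, Section \ref{sec:em} recalls EM, and Section \ref{sec:qem} gives the algorithm and its analysis.

\subsection{Related work}

The algorithm of \cite{KLP} extends $q$-means \cite{KLLP}, as does the independent algorithm of Miyahara, Aihara and Lechner \cite{MAL}, which uses hard assignments. For $k$-means, Cornelissen, Doriguello, Luongo and Tang \cite{CDLT} replaced quantum linear algebra by sampling and mean estimation, and Chen et al.\ \cite{Chen} showed that uniform sampling suffices. Lemma \ref{lem:sample} carries their idea over to soft assignments and second moments. A one-step comparison of EM with a stochastic variant appears in \cite{BBK}. Plain sampling does not recover the whole theorem of \cite{KLP}: with exact responsibilities it spends $kd^2/\delta_\theta^2$ on the weights, and their bound has no such term.

The telescoping in Lemma \ref{lem:avg} is multilevel Monte Carlo \cite{Giles}, whose quantum version is due to An et al.\ \cite{An}. The closest argument is that of Blanchet, Hamoudi, Szegedy and Wang \cite{BHSW}, who use quantum estimators inside the levels; Sun, Wang and Blanchet \cite{SWB} treat repeated nesting. We prove the version we need, stated for an arbitrary orthonormal basis so that it also applies to spectra. The two reflections in Lemma \ref{lem:quad} come from \cite{Szegedy,KP17,KP20}. For earlier quantum algorithms for log-determinants see \cite{Zhao,LS}. Our contribution is to reduce the theorem of \cite{KLP} to these few ingredients.

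\section{Preliminaries}\label{sec:prelim}

We write $\ket{v}$ for the state with amplitudes $v/\norm{v}$. The \emph{output} of a circuit is the value that measuring a designated register would give. Circuits may leave garbage in their workspace. A circuit is \emph{controlled on} an orthonormal basis $(\ket a)$ if it has the form $\sum_a\ket a\!\bra a\otimes A_a$.

Every estimate below may fail with a probability $\beta$ of our choice, and $\Ot$ hides polylogarithmic factors in $1/\beta$ and in all other parameters. A union bound therefore lets us assume that polynomially many estimates all succeed. As usual, oracles come with their inverses and controlled versions, and arithmetic and rotations are treated as exact and take time $\Ot(1)$.

We use three standard facts.

\begin{theorem}[Phase and amplitude estimation \cite{Kitaev,BHMT,Montanaro}]\label{th:ae}
Let $\epsilon>0$.
\begin{enumerate}
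\item[(a)] If a unitary $W$ takes time $T$, there is a circuit of time $\Ot(T(1+1/\epsilon))$, controlled on an eigenbasis of $W$, that outputs the eigenphase within $\epsilon$ modulo $2\pi$.
\item[(b)] If a circuit of time $T$ outputs $X\in[-b,b]$, there is a circuit of time $\Ot(T(1+b/\epsilon))$ that outputs $\E X$ within $\epsilon$. If the first circuit is controlled on an index, so is the second.
\end{enumerate}
\end{theorem}

For a matrix $M$ let $s_q(M)=\max_a\sum_b|M_{ab}|^q$. Let $\mu(M)$ be the least of $\norm{M}_F$ and the numbers $\sqrt{s_{2p}(M)s_{2(1-p)}(M^T)}$, for $p$ in a fixed finite subset of $[0,1]$. One has $\mu(M)\ge\norm M$.

\begin{theorem}[QRAM data structure \cite{KP17,KP20,CGJ}]\label{th:qram}
A classically given vector $v$ or matrix $M$ can be stored, in time $\Ot(1)$ per entry, so that in time $\Ot(1)$ one can prepare $\ket v$, respectively apply a unitary whose top left block is $M/\mu(M)$.
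\end{theorem}

\begin{theorem}[Means of bounded vectors]\label{th:conc}
Let $X$ be a random vector with $\norm X\le2$. With high probability, the mean of $N=\Ot(1/\xi^2)$ independent copies of $X$ is within $\xi$ of $\E X$.
\end{theorem}

Indeed, the norm of the error has second moment at most $4/N$, and one copy can change it by at most $4/N$. By McDiarmid's inequality \cite{McD} it exceeds $2/\sqrt N+u$ with probability at most $e^{-Nu^2/8}$.

One number will record both the error and the running time of an estimate.

\begin{definition}[Price]
Let $(\ket a)$ be an orthonormal basis, by default the computational one. Real numbers $(z_a)$ have \emph{price} $C$ if $|z_a|\le C$ and, for every $t\ge1$, a circuit of time $\Ot(t)$ controlled on $(\ket a)$ outputs $z_a$ within $C/t$.
\end{definition}

Thus error $\epsilon\le C$ takes time $\Ot(C/\epsilon)$. We use three rules.
\begin{description}
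\item[Sums.] In a sum of $O(1)$ terms the prices add. A known factor of modulus at most $c$ multiplies the price by $c$.
\item[Lipschitz maps.] Suppose $m$ families have price $C$, and $F:\R^m\to\R$ is $K$-Lipschitz for $\ell_\infty$, computable in time $\Ot(m)$, and bounded by $KC$ on $[-C,C]^m$. Applying $F$ gives price $mKC$. To see this, run the $m$ circuits with parameter $t/m$, or output $0$ if $t<m$.
\item[Inner products.] Inner products of real unit vectors that can be prepared in time $\Ot(1)$ have price $1$. The Hadamard test outputs $\pm1$ with the inner product as its mean, so Theorem \ref{th:ae}(b) applies.
\end{description}

\begin{lemma}[Averaging preserves the price]\label{lem:avg}
Suppose $(z_a)$ has price $C$, and $\ket i\ket0\mapsto\ket i\ket{\psi_i}$ takes time $\Ot(1)$. Then the averages $y_i=\sum_a|\braket{a|\psi_i}|^2z_a$ have price $C$. In particular, in the computational basis, the arithmetic mean of the $z_a$ has price $C$.
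\end{lemma}

\begin{proof}
Rescale so that $C=1$; then $|y_i|\le1$. Fix $t\ge1$ and put $m=\lceil\log_2 4t\rceil$. Consider the following experiment. Draw $a$ with probability $|\braket{a|\psi_i}|^2$. Let $Z_0=0$, and for $1\le l\le m$ let $Z_l$ be the output of an independent run estimating $z_a$ within $2^{-l}$, with failure probability $\beta=1/(16mt)$. Let $D_l$ be $Z_l-Z_{l-1}$, clipped to $[-3\cdot2^{-l},3\cdot2^{-l}]$.

If no run fails, nothing is clipped, and $\sum_lD_l=Z_m$ is within $2^{-m}$ of $z_a$. In every case $|\sum_lD_l-z_a|\le4$. Hence
\[
\Big|\sum_{l=1}^m\E D_l-y_i\Big|\le2^{-m}+4m\beta\le\frac1{2t}.
\]
A circuit of time $\Ot(2^l)$ outputs $D_l$: prepare $\ket{\psi_i}$, run the estimators $l$ and $l-1$ on separate workspaces, subtract and clip. Both estimators are controlled on $(\ket a)$, so their outputs have the same joint law as in the experiment. Theorem \ref{th:ae}(b) now gives $\E D_l$ within $1/(2mt)$ in time
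\[
\Ot\big(2^l(1+2^{-l}mt)\big)=\Ot(t).
\]
The sum of these $m$ estimates is within $1/t$ of $y_i$, and the whole circuit is controlled on $i$.
\end{proof}

We first apply this in an eigenbasis.

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let $M\in\R^{d\times d}$ be symmetric, with spectrum in $[1/\kappa,1]$, and stored as in Theorem \ref{th:qram}. Let $\alpha\ge\max(1,\mu(M))$. Let $f:[1/\kappa,1]\to[-K,K]$ be $K$-Lipschitz and computable in time $\Ot(1)$. If the unit vectors $\psi_i=(x_i',x_i)\in\R^d\oplus\R^d$ can be prepared in time $\Ot(1)$, then the numbers $x_i^Tf(M)x_i$ have price $K\alpha$.
\end{lemma}

\begin{proof}
Let $U$ be the unitary of Theorem \ref{th:qram} and $\Pi$ the projector with $\Pi U\Pi=M/\mu(M)$. Put $R=2\Pi-I$ and $W=RU^\dagger RU$. For $x$ in the range of $\Pi$ we have $Rx=x$, so
\[
(2I+W+W^\dagger)x=2x+2\Pi U^\dagger RUx=4M^2x/\mu(M)^2.
\]
Therefore $H=\frac12\mu(M)(2I+W+W^\dagger)^{1/2}$ preserves that range and equals $M$ on it. On an eigenvector of $W$ with phase $\varphi$, the operator $H$ has eigenvalue $\mu(M)|\cos(\varphi/2)|$. These eigenvalues have price $\alpha$ by Theorem \ref{th:ae}(a).

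Extend $f$ continuously to $\R$ by constants. By the Lipschitz rule, the eigenvalues of $\ket1\!\bra1\otimes f(H)$ have price $K\alpha$. Their average in the state $\psi_i$ is $x_i^Tf(M)x_i$, and Lemma \ref{lem:avg} applies.
\end{proof}

\section{EM and Gaussian Mixture Models}\label{sec:em}

The data are the rows $v_1,\dots,v_n$ of $V\in\R^{n\times d}$. A Gaussian mixture model (GMM) $\gamma$ consists of weights $\theta_j$ summing to $1$, centroids $\mu_j$ and covariances $\Sigma_j$, for $j\in[k]$. The log-density of component $j$ at $v_i$ is
\begin{equation}\label{eq:s}
s_{ij}=-\tfrac12\left((v_i-\mu_j)^T\Sigma_j^{-1}(v_i-\mu_j)+\log\det\Sigma_j+d\log2\pi\right).
\end{equation}
The density of the mixture is $p(v_i)=\sum_j\theta_je^{s_{ij}}$, and the responsibilities are $r_{ij}=\theta_je^{s_{ij}}/p(v_i)$. An iteration of EM replaces $\gamma$ by
\begin{equation}\label{eq:update}
\theta_j'=\frac1n\sum_ir_{ij},\qquad
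\mu_j'=\frac1{n\theta_j'}\sum_ir_{ij}v_i,\qquad
\Sigma_j'=\frac1{n\theta_j'}\sum_ir_{ij}v_iv_i^T-\mu_j'\mu_j'^T.
\end{equation}

As functions of $(s_{i1},\dots,s_{ik})$, the quantities $r_{ij}$ and $\log p(v_i)$ have gradients of $\ell_1$ norm $2r_{ij}(1-r_{ij})$ and $\sum_jr_{ij}=1$. Consequently
\begin{equation}\label{eq:lip}
r_{ij},\quad\log p(v_i),\quad\min(1,p(v_i))\qquad\text{are $1$-Lipschitz in $(s_{i1},\dots,s_{ik})$ for $\ell_\infty$.}
\end{equation}

\section{Quantum EM for GMM}\label{sec:qem}

We work in the setting of \cite{KLP}, and spell out the conventions that appear there only inside proofs.

\paragraph{Dataset assumptions in GMM}
The data satisfy $1\le\norm{v_i}^2\le\eta$, and the components are balanced: $\theta_j'\ge c/k$ for a constant $c\in(0,1]$. The centroids satisfy $\norm{\mu_j}^2\le\eta$, as averages of data points do.

The spectrum of each $\Sigma_j$ lies in $[1/\kappa,1]$, where $\kappa=\kappa(\Sigma)$. This is the normalization under which \cite{KLP} estimates quadratic forms. The parameter $\mu$ is defined there for matrices of unit norm, so we set $\alpha=\mu(\Sigma)=\max_j\mu(\Sigma_j/\norm{\Sigma_j})$. Then $\alpha\ge\max(1,\mu(\Sigma_j))$ for all $j$.

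Finally $p(v_i)\le1$, which \cite{KLP} needs in order to use $\sqrt{p(v_i)}$ as an amplitude. We use this only to estimate the mean of $p(v_i)$.

\paragraph{An approximate version of GMM}
An \emph{approximate iteration} returns classical estimates that, with high probability, satisfy for all $j$
\[
\norm{\overline\theta-\theta'}\le\delta_\theta,\qquad
\norm{\overline\mu_j-\mu_j'}\le\delta_\mu,\qquad
\norm{\overline\Sigma_j-\Sigma_j'}_F\le\delta_\mu\sqrt\eta.
\]
It also returns $\frac1n\sum_ip(v_i)$ within $\epsilon_\tau$, for the stopping test. We take $\delta_\theta,\epsilon_\tau\le1$ and $\delta_\mu\le\sqrt\eta$. Beyond these values the corresponding requirement is vacuous, since zero meets it.

\paragraph{Quantum access to the mixture model}
The maps $\ket i\ket0\mapsto\ket i\ket{v_i}$ and $i\mapsto\norm{v_i}$ can be applied coherently in time $\Ot(1)$. We do not assume access to individual entries of $V$. As in \cite{KLP}, the model is held classically and is stored anew at each iteration.

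\subsection{QEM algorithm and analysis}

\begin{algorithm}[ht]
\caption{One iteration of quantum EM (QEM)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Quantum access to $V$, a model $\gamma$, and precisions $\delta_\theta,\delta_\mu,\epsilon_\tau$.
\STATE Store $\gamma$ and set up estimators for the $s_{ij}$ (Lemma \ref{lem:gauss}).
\STATE Average the responsibilities to get $\overline\theta$ (Corollary \ref{cor:theta}).
\STATE Take as $\overline\mu_j,\overline\Sigma_j$ the weighted means and covariances of a uniform sample (Lemma \ref{lem:sample}).
\STATE Average the densities to get the likelihood (Corollary \ref{cor:lik}).
\end{algorithmic}
\end{algorithm}

Throughout the analysis we put $L=4d\eta\kappa\alpha$.

\subsubsection{Expectation}

\begin{lemma}[Gaussian evaluation]\label{lem:gauss}
After preprocessing in time $\Ot(kd^2\kappa)$, the family $(s_{ij})_{i\in[n]}$ has price $L$ for every $j$. Each of the quantities in \eqref{eq:lip} has price $kL$.
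\end{lemma}

\begin{proof}
Fix $j$ and store $\mu_j$ and $\Sigma_j$. Apply Lemma \ref{lem:quad} to the standard basis vectors, with $f=\log$ and $K=\kappa$. It shows that the diagonal entries of $\log\Sigma_j$ have price $\kappa\alpha$. By Lemma \ref{lem:avg} their sum, $\log\det\Sigma_j$, has price $d\kappa\alpha$.

For the quadratic form, put $c_i=2\norm{v_i}^2+2\norm{\mu_j}^2\le4\eta$ and
\[
\psi_i=(x_i',x_i)=(v_i+\mu_j,\;v_i-\mu_j)/\sqrt{c_i}.
\]
To prepare $\psi_i$, create the state proportional to $\norm{v_i}\ket0\ket{v_i}+\norm{\mu_j}\ket1\ket{\mu_j}$ and apply a Hadamard gate to the first qubit. We claim that $x_i^T\Sigma_j^{-1}x_i$ has price $d\kappa\alpha$.

If $\kappa\le d$, Lemma \ref{lem:quad} with $f(\lambda)=1/\lambda$ gives price $\kappa^2\alpha\le d\kappa\alpha$. If $\kappa>d$, invert $\Sigma_j$ classically, in time $O(d^3)\le O(d^2\kappa)$, and store $B=0\oplus\Sigma_j^{-1}$ as a vector. Then $x_i^T\Sigma_j^{-1}x_i$ is the inner product of this vector with $\psi_i\otimes\psi_i$, so it has price $\norm B_F\le\kappa\sqrt d$. This proves the claim.

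The quadratic form in \eqref{eq:s} is $c_i\,x_i^T\Sigma_j^{-1}x_i$. So $s_{ij}$ has price $\frac12(4\eta d\kappa\alpha+d\kappa\alpha+2d)\le L$. The last assertion follows from \eqref{eq:lip} and the Lipschitz rule.
\end{proof}

\subsubsection{Maximization}

\begin{corollary}[Computing $\theta'$]\label{cor:theta}
The vector $\theta'$ can be estimated within $\delta_\theta$ in time $\Ot(k^{2.5}L/\delta_\theta)$.
\end{corollary}

\begin{proof}
By Lemmas \ref{lem:gauss} and \ref{lem:avg}, each $\theta_j'$ has price $kL$. Estimate each within $\delta_\theta/\sqrt k$. Projecting the result onto the probability simplex does not increase the error.
\end{proof}

\begin{lemma}[Computing $\mu_j'$ and $\Sigma_j'$]\label{lem:sample}
All the $\mu_j'$ can be estimated within $\delta_\mu$, and all the $\Sigma_j'$ within $\delta_\mu\sqrt\eta$ in Frobenius norm, in time $\Ot(k^4d\eta^{1.5}L/\delta_\mu^3)$.
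\end{lemma}

\begin{proof}
Put $y_i=v_i/\sqrt\eta$, $\delta=\delta_\mu/\sqrt\eta$ and $\xi=c\delta/(54k)$. Regard $\Phi(y)=(1,y,yy^T)$ as a Euclidean vector. On the unit ball, $\Phi$ has norm at most $2$ and is $3$-Lipschitz. By \eqref{eq:update},
\[
\frac1n\sum_ir_{ij}\Phi(y_i)=\theta_j'A_j,\qquad\text{where }A_j=(1,m_j,S_j),\quad\mu_j'=\sqrt\eta\,m_j,\quad\Sigma_j'=\eta(S_j-m_jm_j^T).
\]

Draw $N=\Ot(1/\xi^2)$ independent uniform indices. For each sampled $i$, estimate $s_{i1},\dots,s_{ik}$ within $\xi$. By \eqref{eq:lip} this gives responsibilities $\overline r_{ij}$ with error at most $\xi$. Each coordinate of $y_i$ has price $1$ by the inner product rule. Estimate each within $\xi/\sqrt d$ and project onto the unit ball, obtaining $\overline y_i$ within $\xi$ of $y_i$. Now compute classically
\[
\frac1N\sum_{i\text{ sampled}}\overline r_{ij}\Phi(\overline y_i)=w_j\overline A_j,\qquad\text{where }\overline A_j=(1,\overline m_j,\overline S_j),
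\]
and return $\overline\mu_j=\sqrt\eta\,\overline m_j$ and $\overline\Sigma_j=\eta(\overline S_j-\overline m_j\overline m_j^T)$.

Each term $\overline r_{ij}\Phi(\overline y_i)$ is within $5\xi$ of $r_{ij}\Phi(y_i)$, and sampling adds at most $\xi$ by Theorem \ref{th:conc}. So $\norm{w_j\overline A_j-\theta_j'A_j}\le6\xi$, and the first coordinate gives $|w_j-\theta_j'|\le6\xi$. Since $\overline A_j$ is a convex combination of values of $\Phi$, we have $\norm{\overline A_j}\le2$ and $\norm{\overline m_j}\le1$. Hence
\[
\theta_j'\norm{\overline A_j-A_j}\le\norm{w_j\overline A_j-\theta_j'A_j}+2|w_j-\theta_j'|\le18\xi,
\]
and balance gives $\norm{\overline A_j-A_j}\le\delta/3$. The error of $\overline\mu_j$ is therefore at most $\delta_\mu/3$, and that of $\overline\Sigma_j$ is at most $\eta(\delta/3+2\delta/3)=\delta_\mu\sqrt\eta$.

One sample takes time $\Ot(kL/\xi+d^{1.5}/\xi+kd^2)$, which is $\Ot(kdL/\xi)$ because $L\ge d$ and $\xi\le1$. The total is $\Ot(kdL/\xi^3)$.
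\end{proof}

\subsubsection{Quantum estimation of log-likelihood}

\begin{corollary}[Likelihood]\label{cor:lik}
Both $\frac1n\sum_ip(v_i)$ and $\frac1n\sum_i\log p(v_i)$ can be estimated within $\epsilon_\tau$ in time $\Ot(kL/\epsilon_\tau)$.
\end{corollary}

\begin{proof}
We have $p(v_i)=\min(1,p(v_i))$, so both averages have price $kL$ by Lemmas \ref{lem:gauss} and \ref{lem:avg}.
\end{proof}

\subsubsection{QEM for GMM}

Let $V'$ be the matrix with rows $v_i\otimes v_i$, and let $\kappa(V)\ge1$ be the condition number of $V$. They are needed only to state the bound of \cite{KLP}.

\begin{theorem}[QEM for GMM]\label{th:main}
Algorithm \ref{alg} performs an approximate iteration of EM in time \eqref{eq:main}. In particular, it runs in time $O(T_\theta+T_\mu+T_\Sigma+T_\ell)$, where
\begin{align*}
T_\theta&=\Ot\left(\frac{k^{3.5}\eta^{1.5}\kappa(\Sigma)\mu(\Sigma)}{\delta_\theta^2}\right),&
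T_\mu&=\Ot\left(\frac{kd\eta\kappa(V)\big(\mu(V)+k^{3.5}\eta^{1.5}\kappa(\Sigma)\mu(\Sigma)\big)}{\delta_\mu^3}\right),\\
T_\ell&=\Ot\left(\frac{k^{1.5}\eta^{1.5}\kappa(\Sigma)\mu(\Sigma)}{\epsilon_\tau^2}\right),&
T_\Sigma&=\Ot\left(\frac{kd^2\eta\kappa^2(V)\big(\mu(V')+k^{3.5}\eta^2\kappa(\Sigma)\mu(\Sigma)\big)}{\delta_\mu^3}\right).
\end{align*}
\end{theorem}

\begin{proof}
Since $\eta^{1.5}/\delta_\mu^3\ge1$, the time in Lemma \ref{lem:sample} absorbs the preprocessing in Lemma \ref{lem:gauss}. Adding the times in Corollaries \ref{cor:theta} and \ref{cor:lik} gives \eqref{eq:main}. Next, $ab\le a^2+b^2$ gives
\[
\frac{k^{2.5}d}{\delta_\theta}\le k^4d^2+\frac k{\delta_\theta^2},\qquad
\frac{kd}{\epsilon_\tau}\le k^2d^2+\frac1{\epsilon_\tau^2}.
\]
So \eqref{eq:main} is at most
\[
\Ot\left(\frac{k^4d^2\eta^{2.5}\kappa\alpha}{\delta_\mu^3}+\frac{k\eta\kappa\alpha}{\delta_\theta^2}+\frac{\eta\kappa\alpha}{\epsilon_\tau^2}\right).
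\]
As $k,\eta,\kappa(V)\ge1$, these terms are bounded by $T_\Sigma$, $T_\theta$ and $T_\ell$ respectively.
\end{proof}

Like the main theorem of \cite{KLP}, this bounds the time of a whole iteration. We do not claim that each step meets the term that bears its name. The Maximum A Posteriori update of \cite{KLP} is a classical post-processing of $\overline\theta$, $\overline\mu_j$ and $\overline\Sigma_j$, so it applies to our output unchanged.

\section{Conclusions}

The running time of quantum EM follows from one averaging lemma and one uniform sample. The data matrix is never applied to a state, which is why $\kappa(V)$, $\mu(V)$ and $\mu(V')$ disappear from the bound. The same argument estimates the average log-likelihood, on which the usual stopping rule is based, and for that it needs no bound on the densities.

The bound \eqref{eq:main} also accounts for two costs that \cite{KLP} treats briefly. One is the cost of the log-determinants. The other is a second factor $\kappa$: estimating $x^T\Sigma^{-1}x$ with a linear system solver pays one factor to apply the inverse and another to undo its normalization, while the lemma on quadratic forms in \cite{KLP} records only one. The two cases in Lemma \ref{lem:gauss} keep the total linear in $\kappa$, as their theorem states.

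\end{document}
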